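# Learning a Neuron Distribution in One Dimension: The Cost of Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Li and Shen train one-dimensional ReLU networks by drawing $N$ hidden neurons independently from a mixture of triangular densities, fitting the output layer by least squares, averaging $R$ such networks, and optimizing the mixture weights. They note that this problem need not be convex. We quantify what non-convexity costs for the squared $L^2$ loss, networks with an affine term, and targets whose derivative has total variation at most one. If the triangles have spacing $1/n$ with $n\ge N$, the worst-case global minimum has order $N^{-4}$ for every $R$. Yet for large $N$ there is a smooth target, depending on $n$ and $N$, with a local minimum of order at least $N^{-5/2}$ for every $R$. For $R=1$, we prove that no stationary point has a worse order. The same results hold on coarser grids with $n$ large enough, where $N^{-5/2}$ is replaced first by $n^{-1/2}N^{-2}$ and then by $n^{-6/7}N^{-12/7}$, against a global minimum of order $n^{-1}N^{-3}$.

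## 1 Introduction

Training in distribution space replaces the search for one parameter vector $w$ by the problem
$$\inf_\mu\ J\Big[\int u_w\,d\mu(w)\Big],\tag{1}$$
where $J$ is a convex loss, $u_w$ is a model, and $\mu$ ranges over probability measures. Cai, Li and Shen (2020) proposed solving (1) over mixtures of finitely many fixed distributions, which preserves convexity.

For a network with $N$ hidden neurons, $\mu$ is a law on $N$-tuples and is hard to parameterize. Their one-dimensional regression example therefore makes a reduction. The neurons are drawn independently from one mixture of triangular densities, and the output layer is fitted by least squares. They observe that the reduced problem may lose convexity, but find experimentally that the initialization hardly matters.

This raises the question of how much worse than the global minimum a local minimum can be. We study it for targets whose derivative has total variation at most one, and triangles of spacing $1/n$. When $\min(n,N)$ exceeds an absolute constant, the worst-case squared errors for an average of $R$ networks are as follows.

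| Range | Global minimum (exact order, all $R$) | Local minima (lower bound for all $R$, exact order for $R=1$) |
|---|---|---|
| $n\le N^{4/5}$ | $n^{-1}N^{-3}$ | $n^{-6/7}N^{-12/7}$ |
| $N^{4/5}\le n\le N$ | $n^{-1}N^{-3}$ | $n^{-1/2}N^{-2}$ |
| $n\ge N$ | $N^{-4}$ | $N^{-5/2}$ |

Thus more neurons, more mixture components and larger ensembles all fail to remove spurious local minima. A locally optimal density can even be polynomially worse than the untrained uniform density, whose loss is $O(N^{-3})$.

## 2 Related work

Our model is that of Section 5.1 of Cai, Li and Shen (2020), with two simplifications. Every network contains an affine term, and the triangles are equally spaced in the position of the knot instead of the angle of the weight vector.

Sampling distributions for random features have been optimized through convex surrogates (Sinha and Duchi, 2016) and leverage scores (Bach, 2017). The closest work is Welper (2026), on Barron approximation by locally optimal weight densities. It shows in particular that the expected loss is convex in the density when the outer weights are given by the importance-sampling formula. We show that least-squares outer weights produce a polynomial gap between local and global minima. We know of no earlier sharp rate for local minimizers of this objective.

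In parameter space, poor stationary points are well known for free-knot splines (Jupp, 1978) and ReLU networks (Safran and Shamir, 2018). There a local perturbation moves each neuron a short distance. In our problem it can place a neuron anywhere, so the obstruction is different. It comes from a failure of diminishing returns: several knots can be useful together although each is almost useless alone. The same effect is familiar in subset selection (Das and Kempe, 2011).

The squared error $N^{-4}$ is the classical free-knot rate (DeVore, 1998), and the orthogonal greedy algorithm attains it (Siegel and Xu, 2022). The last step of our upper bound adapts the residual inequality used for greedy algorithms (DeVore and Temlyakov, 1996). We also use the geometric decay of Franklin functions and of inverse band matrices (Ciesielski, 1966; Demko, 1977), and the diagonal-dominance estimate for spline interpolation (de Boor, 1978). These tools are classical, and we prove the versions we need.

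## 3 Optimization problem over product distributions

Norms and inner products are those of $L^2(0,1)$. Constants in $\lesssim$ and $\asymp$ are absolute unless stated otherwise. For a density $\rho$, we write $\rho(J)$ for the mass of a set $J$. Throughout, $n,N\ge2$ and $m=\min(n,N)$. Proofs are in Appendix A.

Let $g_t(x)=(x-t)_+$. The target class is
$$\mathcal K=\Big\{a+bx+\int_{(0,1)} g_s\,d\nu(s):\ a,b\in\mathbb R,\ \ |\nu|((0,1))\le1\Big\}.$$
For a finite set of knots $S\subset(0,1)$, let $V_S=\operatorname{span}\{1,x,g_t:t\in S\}$, and let $P_S$ be the orthogonal projection onto $V_S$. The network fitted to a target $f$ is $P_Sf$.

On $[0,1]$, define
$$\chi_i(t)=(1-|nt-i|)_+,\qquad \phi_i=\chi_i\Big/\int_0^1\chi_i,\qquad i=0,\dots,n.$$
Then $\sum_i\chi_i=1$ and $n\chi_i\le\phi_i\le2n\chi_i$. For $\alpha$ in the probability simplex $\Lambda$, put $\rho_\alpha=\sum_i\alpha_i\phi_i$. The loss is
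$$F_R(\alpha)=\mathbb E\Big\|f-\frac1R\sum_{j=1}^RP_{S^{(j)}}f\Big\|^2,$$
where the $S^{(j)}$ are independent sets of $N$ independent draws from $\rho_\alpha$.

Let $A_k=\mathbb EP_S$ for $k$ draws, and let $\kappa=1/R$. Expanding the square gives
$$F_R(\alpha)=\mathcal L_f(A_N),\qquad \mathcal L_f(A):=\kappa\langle f,(I-A)f\rangle+(1-\kappa)\|(I-A)f\|^2 .$$
We allow $R=\infty$, that is, $\kappa=0$, which corresponds to (1). For any average of projections $A=\mathbb EP_S$,
$$\|(I-A)f\|^2\le\mathcal L_f(A)\le\mathbb E\|f-P_Sf\|^2.\tag{2}$$

We first determine what global optimization achieves.

**Proposition 1 (Global minimum).** *For all $n,N\ge2$ and $1\le R\le\infty$,*
$$\sup_{f\in\mathcal K}\ \min_{\alpha\in\Lambda}F_R(\alpha)\asymp\frac1{mN^3}.$$

Next we compute the gradient. For $t\in(0,1)\setminus S$, let
$$q_{S,t}=\frac{(I-P_S)g_t}{\|(I-P_S)g_t\|},\qquad\text{so that}\qquad P_{S\cup\{t\}}-P_S=q_{S,t}\otimes q_{S,t}.$$
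With $S$ consisting of $N-1$ draws from $\rho_\alpha$, set
$$y=\kappa f+2(1-\kappa)(I-A_N)f,\qquad \Gamma(t)=\mathbb E\big[\langle y,q_{S,t}\rangle\langle f,q_{S,t}\rangle\big],$$
$$\Gamma_i=\int\Gamma\phi_i,\qquad \lambda=\sum_i\alpha_i\Gamma_i=\langle y,(A_N-A_{N-1})f\rangle .$$
The function $F_R$ is a polynomial. By the product rule, its derivative at $\alpha$ in the direction $\beta-\alpha$, for $\beta\in\Lambda$, is
$$N\Big(\lambda-\sum_i\beta_i\Gamma_i\Big).\tag{3}$$

**Definition.** A point $\alpha\in\Lambda$ is *stationary* if $\Gamma_i\le\lambda$ for all $i$.

Every local minimizer is stationary. At a stationary point, $\Gamma_i=\lambda$ whenever $\alpha_i>0$. Thus $\lambda$ is the marginal value of one neuron.

## 4 Local minimizers

Define
$$\lambda_*=\frac1{mN^4},\qquad \Phi=\max\Big\{\lambda_*^{1/2},\ (\lambda_*/n)^{3/7}\Big\}.$$
The three regimes of $\Phi$ form the last column of the table in Section 1.

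**Theorem 2 (Spurious local minima).** *There are absolute constants $c,m_0>0$ with the following property. If $\min(n,N)\ge m_0$, there is a smooth $f\in\mathcal K$, depending on $n$ and $N$, such that for every $1\le R\le\infty$ the loss $F_R$ has a local minimizer $\alpha\in\Lambda$ with*
$$F_R(\alpha)\ge c\,\Phi .$$

By Proposition 1, this local minimum exceeds the global one by a factor of order at least $N\sqrt m$.

The target has two parts. The first consists of many narrow bumps, which keep the marginal value of a neuron at least of order $\lambda_*$. The second is a single distant bump of width $\delta$. Ignoring it costs about $\delta^3$, but one knot placed on it recovers only $O(\delta^6)$. A draw from one triangle hits it with probability $O(\min(1,n\delta))$. Solving $\delta^6\min(1,n\delta)=\lambda_*$ gives $\delta^3=\Phi$.

For a single sampled network, this construction is optimal.

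**Theorem 3 (All stationary points).** *Let $R=1$, $n,N\ge2$ and $f\in\mathcal K$. Every stationary point satisfies $F_1(\alpha)\lesssim\Phi$.*

The next result gives two ways of avoiding the minima of Theorem 2.

**Proposition 4.** *Let $f\in\mathcal K$, $1\le R\le\infty$ and $0<\varepsilon\le1$.*

1. *If $\alpha_i\ge\varepsilon/n$ for all $i$, then $F_R(\alpha)\lesssim(\varepsilon N)^{-3}$.*
2. *If $F_R(\alpha)\le F_R((1-\varepsilon)\alpha+\varepsilon\beta)$ for all $\beta\in\Lambda$, then $F_R(\alpha)\lesssim\varepsilon^{-4}/(mN^3)$.*

Since $\Phi\ge N^{-5/2}$, monotone descent from nearly uniform weights cannot reach these minima when $N$ is large. Theorem 2 is therefore compatible with the experiments of Cai, Li and Shen, whose initial weights are spread over all components. It rules out a guarantee of the optimal rate for local descent from arbitrary initial weights.

**Remark.** Theorem 3 has no analogue for general dictionaries. In $\mathbb R^4\oplus\mathbb R^{N-1}$, let $f$ be the average of the first four coordinate vectors. Take as components the point masses at $e_1,\dots,e_4$ and the law $\phi_0$ of $\tau(e_1+e_2)+\xi$, where $\tau>0$ and $\xi$ is uniform in the unit ball of $\mathbb R^{N-1}$.

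The span of $N$ draws from $\phi_0$ is almost surely $\mathbb R(e_1+e_2)\oplus\mathbb R^{N-1}$, which gives loss $1/8$. As $\tau\to0$, the span of $N-1$ draws tends to $\mathbb R^{N-1}$. For $R=1$, it follows that $\Gamma_0\to1/8$ and $\Gamma_i\to1/16$ for $i\ge1$. So for every $N$ and sufficiently small $\tau$, the component $\phi_0$ is a strict local minimizer with loss $1/8$. Equal weights on the point masses give loss $(3/4)^N/4$.

## 5 Conclusion

Restricting to independent neurons with a fitted output layer creates local minima that lose a power of the width, for every ensemble size. For one sampled network, we determined the worst such loss up to constants, jointly in the width and the number of components. For $R>1$ we have only the lower bound: the gain $\Gamma(t)$ is no longer an expected square, and the proof of Theorem 3 does not apply. Whether ensembles have still worse local minima remains open.

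## Appendix A. Proof of results

A *cell* of $S$ is a component of $(0,1)\setminus S$, and $I_S(s)$ is the cell containing $s$. Let $\Pi_S$ denote piecewise linear interpolation at $S\cup\{0,1\}$. Then
$$g_s-\Pi_Sg_s\ \text{ vanishes outside }I_S(s),\qquad \|g_s-\Pi_Sg_s\|\le|I_S(s)|^{3/2}.\tag{4}$$
If $S$ consists of $k\ge N/2$ independent draws from a density $\rho$, then $\mathbb P(\rho(I_S(s))>x)\le2e^{-kx/2}$. Hence
$$\mathbb E\big(N\rho(I_S(s))\big)^p\lesssim1,\qquad 0\le p\le12.\tag{5}$$

### A.1 Spline estimates

**Lemma 5.**

1. *If $k$ knots of $S$ lie between $s,t\notin S$, then $|\langle g_s,q_{S,t}\rangle|\lesssim|I_S(s)|^{3/2}2^{-k}$.*
2. *For every sampling density and every integer $0\le x\le N$, in operator norm,*
$$\|A_N-A_{N-1}\|\lesssim N^{-1},\qquad \|A_N-A_{N-x}-x(A_N-A_{N-1})\|\lesssim x^2/N^2.$$

*Proof.* Consider any knot set $T=\{x_1<\dots<x_k\}$, and let $B_0,\dots,B_{k+1}$ be the $L^2$-normalized hat basis of $V_T$. An affine function with end values $a,b$ has mean square $(a^2+ab+b^2)/3$. Therefore the tridiagonal Gram matrix $G$ has spectrum in $[1/2,3/2]$. The Neumann series gives $|(G^{-1})_{lj}|\le2\cdot2^{-|l-j|}$. The dual basis $B_l^*$ has Gram matrix $G^{-1}$.

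Let $q_j$ be a unit vector in $V_T\ominus V_{T\setminus\{x_j\}}$. It is proportional to the representer of the slope jump at $x_j$, a functional that involves three consecutive hat coefficients. Thus
$$q_j=\sum_{|l-j|\le1}c_lB_l^*,\qquad \sum_l c_l^2\le\tfrac32.$$
Consequently the norm of $q_j$ on the $l$th cell is $O(2^{-|l-j|})$, and $|\langle q_i,q_j\rangle|\lesssim2^{-|i-j|}$. Part 1 follows by taking $T=S\cup\{t\}$ and using (4), since $q_{S,t}\perp\Pi_Sg_s$.

For part 2, let $T$ consist of $k$ draws, and let $P_{ij}$ project onto $\operatorname{span}(q_i,q_j)$. Deleting one or two knots at random gives
$$A_k-A_{k-1}=\frac1k\,\mathbb E\sum_jq_j\otimes q_j,$$
$$A_k-2A_{k-1}+A_{k-2}=\frac1{k(k-1)}\,\mathbb E\sum_{i\ne j}\big(q_i\otimes q_i+q_j\otimes q_j-P_{ij}\big).$$
The last summand has eigenvalues $\pm\langle q_i,q_j\rangle$ on the range of $P_{ij}$ and vanishes on its orthogonal complement.

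For $v\in L^2$, put $v_j^2=\sum_{|l-j|\le1}\langle v,B_l^*\rangle^2$. The spectral bounds on $G^{-1}$ give
$$\sum_jv_j^2\lesssim\|v\|^2,\qquad \langle v,q_j\rangle^2\lesssim v_j^2,\qquad \|P_{ij}v\|^2\lesssim v_i^2+v_j^2.$$
Since also $\sum_{i\ne j}2^{-|i-j|}(v_i^2+v_j^2)\lesssim\|v\|^2$, the first and second differences of $A_k$ have norms $O(k^{-1})$ and $O(k^{-2})$. Summing second differences proves the last bound for $x\le N/2$. For $x>N/2$, each of its terms is $O(1)$. ∎

The second lemma bounds the influence of an oscillating function at a distance, uniformly over all knot sets.

**Lemma 6.** *Let $0<a<b<1$. Suppose that $f\in L^2$ is supported in $[0,a]$ and $|\int_Jf|\le\ell$ for every interval $J$. Then for all knot sets $S,S'$ and $T\subset(b,1)$,*
$$\|P_Sf\|_{L^2(b,1)}+\|(P_{S\cup T}-P_S)f\|+\|(P_{S\cup T}-P_S)P_{S'}f\|\lesssim\frac{\ell}{\sqrt{b-a}}.$$
*The mirror-image statement also holds.*

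*Proof.* Put $a'=(a+b)/2$. Let $v$ be a linear spline, on any mesh, that is orthogonal to every hat of that mesh supported in $[0,b]$. Denote the nodes by $0=x_0<x_1<\cdots$, the nodal values by $v_l$, and the cell lengths by $h_l=x_l-x_{l-1}$, with $h_0=0$. Whenever $x_{l+1}\le b$, orthogonality gives
$$h_lv_{l-1}+2(h_l+h_{l+1})v_l+h_{l+1}v_{l+1}=0.$$
By induction, $|v_l|\le|v_{l+1}|/2$ for these $l$.

Let $x_p$ be the last node not exceeding $a'$, and put $\mu=\max(|v_p|,|v(a')|)$. The variation of $v$ on $[0,a']$ is at most $5\mu$. The nodes cut $[x_p,b]$ into intervals on each of which $v$ is affine and $\max|v|\ge\mu$. Its mean square on each is at least $\mu^2/4$, so $\mu\lesssim\|v\|/\sqrt{b-a}$. Integration by parts now gives, for any $u\in L^2$ with primitive $U(x)=\int_0^xu$,
$$\Big|\int_0^{a'}uv\Big|\lesssim\frac{\|U\|_\infty\|v\|}{\sqrt{b-a}}.\tag{6}$$

For the first term of the lemma, apply (6) with $u=f$ and $v=P_Sz$, where $z$ is supported in $(b,1)$. For the second, take $u=f$ and $v\in V_{S\cup T}\ominus V_S$. This is allowed because the hats of $S\cup T$ supported in $[0,b]$ belong to $V_S$.

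For the third term, take the same $v$ and $u=P_{S'}f$. The integral of $uv$ over $(a',1)$ is controlled by the first bound, with $a'$ in place of $b$. By (6), it remains to show $\|U\|_\infty\lesssim\ell$.

The function $U$ is $C^1$ and piecewise quadratic. Since $f-u\perp V_{S'}$, it has the same values at $0$ and $1$, and the same cell means $\mu_l$, as the primitive of $f$. All these numbers are at most $\ell$ in modulus. On the mesh $S'$, continuity of $U'$ reads
$$\frac{U_{l-1}+2U_l-3\mu_l}{h_l}+\frac{2U_l+U_{l+1}-3\mu_{l+1}}{h_{l+1}}=0.$$
Considering a node where $|U_l|$ is largest gives $\max_l|U_l|\le3\ell$. A quadratic on an interval is bounded by a constant times the largest modulus of its end values and its mean. This completes the proof. ∎

### A.2 The global minimum

**Upper bound in Proposition 1, and Proposition 4.** By (2) and (4),
$$F_R(\alpha)\le\mathbb E\sum_{\text{cells }I}|I|^3\,|\nu|(I)^2=\int\mathbb E\big[|I_S(s)|^3\,|\nu|(I_S(s))\big]\,d|\nu|(s).\tag{7}$$
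If $\alpha_i\ge\varepsilon/n$ for all $i$, then $|I|\le\rho_\alpha(I)/\varepsilon$. With (5), this proves part 1 of Proposition 4.

Choose $\beta_i$ proportional to $1/n+|\nu|([\frac{i-2}n,\frac{i+2}n])$. The normalizing sum is at most $7$, so
$$\rho_\beta(x)\gtrsim1+n\,|\nu|([x-\tfrac1n,x+\tfrac1n]).$$
Integrating over an interval $I$ gives $|I|\lesssim\rho_\beta(I)$ and $|\nu|(I)\min(1,n|I|)\lesssim\rho_\beta(I)$. Hence
$$|I|^3\,|\nu|(I)\lesssim\rho_\beta(I)^4+\rho_\beta(I)^3/n.$$
By (5) and (7), every mixture whose density is at least $\varepsilon\rho_\beta$ has loss $O(\varepsilon^{-4}/(mN^3))$. This proves the upper bound in Proposition 1 and part 2 of Proposition 4. ∎

For the lower bounds, fix $\Psi\in C_c^\infty(0,1)$ such that $\psi=\Psi''$ satisfies $\|\psi''\|_{L^1}=1$. For $J=[z,z+\delta]\subset[0,1]$, let $\psi_J(x)=\delta\,\psi((x-z)/\delta)$. This bump belongs to $\mathcal K$ and is orthogonal to every function that is affine on $J$. Moreover,
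$$\|\psi_J\|^2\asymp\delta^3,\qquad \|\psi_J''\|^2\asymp\delta^{-1},\qquad \|\psi_J\|_{L^1}\asymp\delta^2,\qquad \langle\psi_J,g_t\rangle=\delta^3\Psi\Big(\frac{t-z}\delta\Big).\tag{8}$$
For an integer $M\ge1$ and a nonempty set $\mathcal J\subset\{0,\dots,Mm-1\}$, define
$$J_j=\Big[\frac j{Mm},\ \frac j{Mm}+\frac1{MN}\Big],\qquad f_{\mathcal J}=\frac1{Mm}\sum_{j\in\mathcal J}\psi_{J_j}\in\mathcal K.$$

**Lemma 7.** *Let $Z$ contain every grid interval $[\frac in,\frac{i+1}n]$ that meets some $J_j$ with $j\in\mathcal J$. If $S$ consists of at most $N$ independent draws from $\rho_\alpha$, then*
$$\mathbb E\|P_Sf_{\mathcal J}\|^2\le\frac{2m\,\rho_\alpha(Z)}{|\mathcal J|}\,\|f_{\mathcal J}\|^2.$$

*Proof.* The bumps are orthogonal and have equal norms, and $P_S$ annihilates those whose intervals contain no knot. It therefore suffices to show
$$N\rho_\alpha\Big(\bigcup_{j\in\mathcal J}J_j\Big)\le2m\,\rho_\alpha(Z).$$
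This is immediate if $m=N$. If $m=n$, each grid interval $E$ contains $M$ of the intervals $J_j$, of total length $1/N$. On $E$, the density is nonnegative and affine, hence at most $2n\rho_\alpha(E)$. Summing over $E$ gives the claim. ∎

**Lower bound in Proposition 1.** Take $M=8$ and $f=f_{\mathcal J}$, with $\mathcal J$ containing all indices. Lemma 7 gives $\|A_Nf\|\le\|f\|/2$ for every $\alpha$. By (2), $F_R(\alpha)\ge\|f\|^2/4\asymp1/(mN^3)$. ∎

### A.3 Construction of local minimizers

We prove Theorem 2. We choose a large absolute integer $M$, then a large absolute integer $K$, and finally $m_0$. The notation $o(1)$ refers to $m\to\infty$ with $M$ and $K$ fixed, uniformly in all other quantities.

Divide $[0,1/4]$ into $K$ equal intervals $Z_1,\dots,Z_K$. Let $f_k=f_{\mathcal J_k}$, where $\mathcal J_k$ indexes the $J_j$ contained in the middle quarter of $Z_k$. Set $f_0=\sum_{k=1}^Kf_k$ and $E_0=\|f_0\|^2$. Then
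$$|\mathcal J_k|=(1+o(1))\frac{Mm}{16K},\qquad \|f_k\|^2=(1+o(1))\frac{E_0}K,\qquad E_0\asymp\frac1{M^4mN^3}.$$
Each bump has integral zero. By (8), every partial sum of the $f_k$ therefore has all its interval integrals bounded by some $\ell\asymp1/(mN^2)$. In particular,
$$\ell^2\asymp\lambda_*/m,\qquad \ell^2=o(E_0).\tag{9}$$
Fix $R$, and let $\alpha$ be a global minimizer of $F_R$ for the target $f_0$.

**(1) The marginal value satisfies $\lambda\gtrsim\lambda_*$.** Choose $k$ with $\rho_\alpha(Z_k)\le1/K$. Let $\rho_\beta$ be the normalized sum of the $\chi_i$ supported in $Z_k$. For large $m$, it is at least $4K$ on the middle half of $Z_k$.

Put $\varepsilon=M^2/K$. A sample from $(1-\varepsilon)\rho_\alpha+\varepsilon\rho_\beta$ can be written as $S\cup T$. Here $T$ has $X\sim\operatorname{Bin}(N,\varepsilon)$ points drawn from $\rho_\beta$, and $S$ has $N-X$ points drawn from $\rho_\alpha$. Let $A^-=\mathbb EP_S$ and $A^+=\mathbb EP_{S\cup T}$.

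We first bound the cost of removing $X$ points. For large $m$, we have $\mathbb EX^2\le2\varepsilon^2N^2$. Lemma 5 gives
$$A_N-A^-=\varepsilon N(A_N-A_{N-1})+O(\varepsilon^2),\qquad\|A_N-A^-\|\lesssim\varepsilon.$$
Since $\|y\|\le2\|f_0\|$, it follows that
$$\begin{aligned}\mathcal L_{f_0}(A^-)-\mathcal L_{f_0}(A_N)&=\langle y,(A_N-A^-)f_0\rangle+(1-\kappa)\|(A_N-A^-)f_0\|^2\\&\le\varepsilon N\lambda+C_1\varepsilon^2E_0,\end{aligned}\tag{10}$$
where $C_1\ge1$ does not depend on $M$ or $K$.

We next bound the gain from adding $T$. For large $M$, Lemma 7 gives $\|A^-f_k\|\le\|f_k\|/10$. By (2),
$$\mathcal L_{f_k}(A^-)\ge0.81\|f_k\|^2.$$
The new density is at least $4M^2$ within distance $1/(32K)$ of the support of $f_k$. For $s$ in that support, we therefore have
$$\mathbb E|I_{S\cup T}(s)|^4\lesssim(M^2N)^{-4}+e^{-M^2N/(8K)}.$$
On a cell $I$, the interpolation error of $f_k$ has norm at most $|I|^2\|f_k''\|_{L^2(I)}$. Also $\|f_k''\|^2\asymp(MN)^4\|f_k\|^2$. Hence, by (2),
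$$\mathcal L_{f_k}(A^+)\lesssim(M^{-4}+o(1))\|f_k\|^2.$$
For large $M$ and $m$, this gives $\mathcal L_{f_k}(A^+)\le0.1\|f_k\|^2$.

Put $f^c=f_0-f_k$. Apply Lemma 6 and its mirror image to $f_k$ and to the parts of $f^c$ on either side of $Z_k$. With constants depending on $K$, we obtain:

- $(I-A^\pm)f_k$ has norm $O(\ell)$ outside the middle half of $Z_k$;
- $(I-A^\pm)f^c$ has norm $O(\ell)$ on $Z_k$;
- $\|(A^+-A^-)f^c\|=O(\ell)$.

By (9), the first two statements give $\mathcal L_{f_0}(A^\pm)=\mathcal L_{f_k}(A^\pm)+\mathcal L_{f^c}(A^\pm)+o(E_0)$. The third gives $\mathcal L_{f^c}(A^+)=\mathcal L_{f^c}(A^-)+o(E_0)$. Thus, for large $m$,
$$\mathcal L_{f_0}(A^+)-\mathcal L_{f_0}(A^-)\le-\frac{E_0}{2K}.\tag{11}$$

The left sides of (10) and (11) have a nonnegative sum, because $\alpha$ is a global minimizer. Take $K\ge4C_1M^4$, so that $\varepsilon<1$ and $C_1\varepsilon^2\le1/(4K)$. Then
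$$\lambda\ge\frac{E_0}{4M^2N}\ge c_0\lambda_*\tag{12}$$
for an absolute constant $c_0>0$.

**(2) The distant components have zero weight.** Let $\mathcal I$ index the triangles supported in $[1/2,1]$. Write $y_0$ for the vector $y$ associated with $f_0$ at $\alpha$. It is a bounded linear combination of $f_0$ and an average of functions $P_{S'}f_0$. For every $S$ and every $t\in(1/2,1)\setminus S$, Lemma 6 gives
$$|\langle f_0,q_{S,t}\rangle|+|\langle y_0,q_{S,t}\rangle|\lesssim\ell.\tag{13}$$
Hence $|\Gamma_i|\lesssim\lambda_*/m$ for $i\in\mathcal I$. For large $m$, (12) and stationarity force $\alpha$ to lie in the face
$$\Lambda'=\{\alpha'\in\Lambda:\alpha_i'=0\text{ for all }i\in\mathcal I\}.$$
On this face all knots lie in $[0,5/8]$, provided $n\ge16$.

**(3) Adding a bump.** Let $\delta^3=c_1\Phi$, where $c_1$ is a small absolute constant, so that $\delta\le1/8$. Set
$$J=[\tfrac34,\tfrac34+\delta],\qquad p=\tfrac12\psi_J,\qquad f=f_0+p.$$
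This target is smooth and does not depend on $R$. It lies in $\mathcal K$, since $\|f_0''\|_{L^1}\le1/4$.

For $S\subset[0,5/8]$, the function $p$ is orthogonal to $V_S$ and to $f_0$. On $\Lambda'$, the loss for $f$ is therefore the loss for $f_0$ plus $\|p\|^2$. So $\alpha$ minimizes the new loss over $\Lambda'$, and its value there is at least $\|p\|^2\asymp c_1\Phi$.

For the new target, $y=y_0+(2-\kappa)p$. The numbers $\Gamma_i$ with $i\notin\mathcal I$ are unchanged, and so is $\lambda$. For $S\subset[0,5/8]$ and $t\in J$, the distance from $g_t$ to $V_S$ is bounded below by an absolute constant, because every element of $V_S$ is affine on $[5/8,1]$. By (8), for every $t\notin S$,
$$|\langle p,q_{S,t}\rangle|=\frac{|\langle p,g_t\rangle|}{\operatorname{dist}(g_t,V_S)}\lesssim\delta^3\,\mathbf 1_J(t).$$
Together with (13) and the definition of $\Phi$, this yields
$$|\Gamma_i|\lesssim\ell^2+\delta^6\min(1,n\delta)\lesssim(m^{-1}+c_1^2)\lambda_*,\qquad i\in\mathcal I.$$
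Choose $c_1$ small and $m_0$ large. By (12), $\Gamma_i\le\lambda/2$ for every $i\in\mathcal I$.

**(4) Local minimality.** Write a point near $\alpha$ as $\alpha'=(1-s)\alpha''+s\beta$, with $\alpha''\in\Lambda'$ and $\beta\in\Lambda$ supported on $\mathcal I$. As $\alpha'\to\alpha$, we have $s\to0$ and $\alpha''\to\alpha$.

By (3), the derivative at $\alpha$ in the direction $\beta-\alpha$ is at least $N\lambda/2>0$. If $\alpha'$ is close enough to $\alpha$, continuity of the gradient makes the derivative in the direction $\beta-\alpha''$ positive along the segment from $\alpha''$ to $\alpha'$, uniformly in $\beta$. Therefore
$$F_R(\alpha')\ge F_R(\alpha'')\ge F_R(\alpha).$$
This proves Theorem 2. ∎

### A.4 Bound for stationary points

We prove Theorem 3. Let $\alpha$ be stationary and write $\rho=\rho_\alpha$. Throughout, $S$ consists of $N-1$ draws. Since $R=1$,
$$\Gamma(t)=\mathbb E\langle f,q_{S,t}\rangle^2\ge0,\qquad \int\Gamma\chi_j\le\frac\lambda n\quad\text{for all }j.\tag{14}$$

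**(1) Choosing a component.** Let $\sigma$ be the sum of Lebesgue measure on $[0,1]$ and $|\nu|$. Its mass is at most $2$. Write $\Omega_i=\operatorname{supp}\phi_i$.

Since $\sum_i\rho(\Omega_i)=2$, the indices with $\rho(\Omega_i)>12\alpha_i$ have total weight at most $1/6$. Next consider the indices for which some interval $J\supset\Omega_i$ has $\sigma(J)>8\rho(J)$. Choose one such interval for each index, and pass to a subfamily with the same union and overlap at most two. The union has $\rho$-mass at most $1/2$, so these indices have total weight at most $1/2$.

There is consequently an index $i$, with $a:=\alpha_i>0$, such that
$$\rho(\Omega_i)\le12a,\qquad \sigma(J)\le8\rho(J)\quad\text{for all intervals }J\supset\Omega_i.\tag{15}$$
In particular, $1/n\le\sigma(\Omega_i)\le96a$.

Let $C=\{\chi_i\ge1/12\}$. By (14), $\int_{\Omega_i}\Gamma\le3\lambda/n$. Outside $C$ we have $\phi_i\le n/6$, so this region contributes at most $\lambda/2$ to $\Gamma_i=\lambda$. Thus
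$$\lambda\le2\int_C\Gamma\phi_i.\tag{16}$$

**(2) Bounding the marginal value.** Put $C'=\{\chi_i\ge1/24\}$, on which $\rho\ge an/24$. Let $J\subset[0,1]$ be an interval that meets $C$.

If $J\subset C'$, then $|J|\lesssim\rho(J)/(an)$. Otherwise $|J\cap C'|\ge1/(24n)$, and applying (15) to $J\cup\Omega_i$ gives
$$\rho(J)\gtrsim a,\qquad\sigma(J)\lesssim\rho(J).\tag{17}$$
In this case $|J|\lesssim\rho(J)\min(1,\rho(J)/a)$. Since $an\gtrsim1$, both cases imply
$$|J|\lesssim\frac\omega N\big(1+N\rho(J)\big)^2,\qquad\omega:=\min\Big(1,\frac1{am}\Big).\tag{18}$$

Let $D=D(s,t)$ be the $\rho$-mass between $s$ and $t$. The number $k$ of knots between them satisfies $\mathbb E16^{-k}=(1-\frac{15}{16}D)^{N-1}$. For $t\in C$, apply (18) to the smallest interval containing $I_S(s)$ and $t$, whose mass is at most $D+\rho(I_S(s))$. Lemma 5, Cauchy–Schwarz and (5) give
$$\big(\mathbb E\langle g_s,q_{S,t}\rangle^2\big)^{1/2}\lesssim\big(\mathbb E|I_S(s)|^6\big)^{1/4}\big(\mathbb E16^{-k}\big)^{1/4}\lesssim(\omega/N)^{3/2}e^{-cND}$$
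for an absolute $c>0$. By Minkowski's inequality,
$$\Gamma(t)\lesssim(\omega/N)^3\big(W_{\rm in}(t)+W_{\rm out}(t)\big)^2,\qquad t\in C,$$
where $W_{\rm in}$ and $W_{\rm out}$ are the integrals of $e^{-cND(s,t)}\,d|\nu|(s)$ over $\Omega_i$ and its complement.

The interval $\{s:D(s,t)\le x\}$ has $\rho$-mass at most $2x$. If it leaves $\Omega_i$, then (17) bounds its $|\nu|$-mass by $O(x)$. Integrating over $x$ gives $W_{\rm out}(t)\lesssim1/N$ for $t\in C$.

For the other term, use $W_{\rm in}\le96a$, $a\phi_i\le\rho$, and $\int e^{-cND(s,t)}\rho(t)\,dt\lesssim1/N$. These give
$$\int W_{\rm in}^2\phi_i\le96\int W_{\rm in}\,\rho\lesssim\frac{|\nu|(\Omega_i)}N\lesssim\frac aN.$$
Substituting into (16), and using $\omega\le1$ and $\omega a\le1/m$, we obtain
$$\lambda\lesssim\frac{\omega^3}{N^3}\Big(\frac1{N^2}+\frac aN\Big)\lesssim\lambda_*.\tag{19}$$

**(3) Bounding the loss.** Put
$$r=f-P_Sf,\qquad w(t)=\langle r,g_t\rangle,\qquad L=\mathbb E\|r\|^2.$$
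Then $F_1(\alpha)\le L\le1$, and we may assume $L>0$. We have $w''=r$ and $\|r\|^2=\langle r,f\rangle=\int w\,d\nu$. It follows that
$$L^2\le\sup_s\mathbb E\,w(s)^2.$$
Since $\|(I-P_S)g_t\|\le1$, we also have $\mathbb E\,w(t)^2\le\Gamma(t)$.

For an interval $J\subset[0,1]$ of length $\delta$ containing $s$, the rescaled Sobolev inequality states that
$$w(s)^2\lesssim\delta^{-1}\int_Jw^2+\delta^3\int_J(w'')^2.$$
By (14), $\int_J\Gamma\lesssim\lambda(\delta+1/n)$. Taking expectations gives, for every $0<\delta\le1$,
$$L^2\le C_2\Big(\lambda+\frac\lambda{n\delta}+\delta^3L\Big),$$
with an absolute constant $C_2\ge1$. Choose $\delta^3=L/(2C_2)$ and absorb the last term. Then $L^2\lesssim\lambda+\lambda/(nL^{1/3})$, so
$$L\lesssim\max\big\{\lambda^{1/2},(\lambda/n)^{3/7}\big\}.$$
By (19), $F_1(\alpha)\le L\lesssim\Phi$. This proves Theorem 3. ∎
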